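# Exact Imitation of Undelayed Experts through Delays and Imperfect Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees the state late or inexactly cannot tell what an undelayed expert would do now. We show that it can still reproduce exactly the law of the expert's action sequence, while the true state stays near the expert's state. We assume known dynamics on $\mathbb R^n$ whose noise has $L^{2n+9}$ norm at most $\sigma$. The noise may depend on the action, and the expert is arbitrary. When the increments do not depend on the state, the tracking error is bounded uniformly in time in three settings.

- If the noise is uniformly nondegenerate, any known sensor of accuracy $\varepsilon$ permits error $O(\varepsilon+\sigma)$. This includes anonymous and state-dependent delays.
- If the noise is bounded and the delays are i.i.d. and time-stamped, one quantile of the delay controls the error.
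- Under a constant delay $\Delta$, with the true initial law left free, the optimal worst-case mean-square error is $\Delta\Lambda+O(\Delta^{2/3})$. Here $\Lambda$ is the least trace of a matrix dominating every noise covariance.

The upper bounds extend, with a Gronwall factor, to Lipschitz state-dependent drift. The last two also extend to Lipschitz state-dependent noise.

## 1 Introduction

Liotet et al. (2022) proposed to solve a delayed control problem by imitating a policy trained without delay. Their algorithm, DIDA, averages the expert's action distribution over the belief about the current state. They bound its loss for Lipschitz experts under a constant, known delay, and they leave stochastic delays for future work. Their analysis suggests that one must trade the quality of the expert against its smoothness.

We ask whether such restrictions belong to the problem or only to the method. Which experts can be imitated, through which delays, and must the errors accumulate?

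The hard case is noise that depends on the action, as when a trader chooses a position or a motor is noisier at high torque. A slightly wrong action then injects the wrong amount of noise, which no available action may be able to remove. Section 7 gives a two-action example in which DIDA's loss per step grows like the square root of the horizon, for horizons up to $2^{\Delta-1}$.

Our agent runs the expert on a *virtual* trajectory and plays the expert's actions in the real environment. It recycles observed real noise into future virtual noise. The virtual trajectory has exactly the undelayed law, so the expert meets no distribution shift and needs no regularity.

We first treat constant delays and identify the optimal leading constant (Theorems 1 and 2). We then treat unbounded i.i.d. delays (Theorem 3). Our main result is Theorem 4: for nondegenerate, state-independent noise, *every known sensor with small error can be converted into a constant delay*. The sensor may be biased, quantized or dependent on the whole past. Imitation under delay thereby yields imitation under a broad class of partial observations.

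## 2 Preliminaries

**Reinforcement learning.** States lie in $\mathbb R^n$ and actions in a standard Borel space. We write the transition as

$$s_{t+1}=s_t+f(s_t,a_t)+\xi_t,\qquad \xi_t\sim\nu_{s_t,a_t},$$

where each *noise law* $\nu_{s,a}$ is centered, with covariance $\Sigma(s,a)$. The initial state has law $\mu$. The return is $J(\pi)=\mathbb E\sum_t\gamma^t r(s_t,a_t)$.

An *expert* $\pi_E$ is any randomized, history-dependent policy that sees the current state. All maps and kernels are measurable. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

**Lipschitz increments.** The following two assumptions hold throughout.

**Assumption 1.** For all $s,s',a$,

$$|f(s,a)-f(s',a)|\le L_f|s-s'|,\qquad W_2(\nu_{s,a},\nu_{s',a})\le L_\nu|s-s'|,$$

where $W_2$ is the quadratic Wasserstein distance.

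Set $\theta=L_f+L_\nu^2$. We call the process *homogeneous* if $\theta=0$. For the Euler scheme of a diffusion with Lipschitz coefficients, $\theta$ is of the order of the time step. No continuity in the action is assumed.

**Assumption 2.** Every noise law satisfies $\|\xi\|_{2n+9}\le\sigma$, where $\sigma>0$.

Define

$$\Lambda=\min\{\operatorname{tr}\bar\Sigma:\ \bar\Sigma\succeq\Sigma(s,a)\text{ for all }s,a\},$$

and fix a minimizer $\bar\Sigma$. Note that $\Lambda\le n\sigma^2$.

## 3 Problem definition

The agent knows the dynamics, the initial state $s_0$ and its own past actions. It may randomize and may query the expert. We consider three observation models.

1. **Constant delay $\Delta\ge1$.** At time $t$ the agent has seen the states up to time $t-\Delta$.
2. **Random delay.** At time $t$ it receives the time-stamped states up to time $t-\Delta_t$. The $\Delta_t\in\{0,1,\dots,\infty\}$ are i.i.d. and independent of all other sources of randomness.
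3. **Sensor of accuracy $\varepsilon$.** At time $t$ it receives $o_t\in\mathbb R^n$ with $|o_t-s_t|\le\varepsilon$. The reading is drawn from an arbitrary known kernel given $(s_{\le t},a_{<t},o_{<t})$.

The third model contains anonymous delays. Suppose each transition moves the state by at most $L_T$. Then $o_t=s_{t-\Delta_t}$ with $\Delta_t\le\min(\Delta,t)$ has accuracy $\Delta L_T$, even if $\Delta_t$ depends on the trajectory and is never disclosed.

**Definition 1.** A policy *imitates $\pi_E$ exactly* if its trajectory $(s_t,a_t)$ can be coupled with a process $(y_t)$ so that $(y_t,a_t)_{t\ge0}$ has the law of the undelayed trajectory of $\pi_E$. Its *tracking error* is $\|s_t-y_t\|_2$.

Simulating the expert and ignoring all observations gives exact imitation. Its tracking error can grow like $\sqrt t$, even for homogeneous processes. Our goal is to remove this growth.

## 4 Related works

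For an $L_\pi$-Lipschitz expert with an $L_Q$-Lipschitz action-value function, Liotet et al. (2022) bound the loss of DIDA by $L_QL_\pi\sigma_b/(1-\gamma)$. Here $\sigma_b$ is the mean distance between two samples from the belief. Wu et al. (2024) compare two delays through Wasserstein distances between action distributions. Chen et al. (2023) bound the cost of delay through visitation measures. Kim et al. (2026) analyze distillation from an undelayed teacher through a sum of per-step divergences.

Model-based methods act on a predicted state (Walsh et al., 2009), and Bouteiller et al. (2021) give an actor-critic method for random delays. Swamy et al. (2022) study imitation when a hidden context is gradually identified. To our knowledge, these works do not give exact imitation with tracking error uniform in time.

Two special cases of our construction are classical. With a single noise law, one can replay the observed noise $\Delta$ steps late, in the spirit of the predictor of Smith (1957). With finitely many noise laws, one can keep a queue of samples for each, as Joulani et al. (2013) do for delayed bandits. The resulting error grows with the number of laws.

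We also borrow several ideas.

- Keeping a stock independent of its past output is the principle of Burke (1956). It is an instance of the intertwining of Rogers and Pitman (1981).
- Making a signed measure positive by convolution goes back to Ruzsa and Székely (1983).
- Guarantees in terms of a delay quantile appear for bandits in Lancewicki et al. (2021).
- The Neumann series in our sensor argument resembles the irregular sampling method of Feichtinger and Gröchenig (1992).

## 5 Imitation with a Noise Reservoir

### 5.1 Reservoirs

The agent must produce each virtual noise term $\Delta$ steps before it sees the real one. It borrows this term from a private random vector and later repays it with the real noise. The law of the private vector must allow any $\Delta$ loans at once.

**Definition 2.** A *$\Delta$-reservoir* is a family of probability laws $K_{\mathbf p}$, indexed by unordered lists $\mathbf p$ of at most $\Delta$ noise laws, such that

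$$K_{\mathbf p}*\nu=K_{\mathbf p\setminus\nu}\qquad\text{for every entry }\nu\text{ of }\mathbf p.\tag{1}$$

Here $\mathbf p\setminus\nu$ removes one copy of $\nu$. Write $K=K_\emptyset$. The reservoir has *radius* $\rho$ if $\int|x|^2K(dx)\le\rho^2$.

For Gaussian noise, let $\Sigma_\nu$ be the covariance of $\nu$ and take

$$K_{\mathbf p}=\mathcal N\Big(0,\ \Delta\bar\Sigma-\sum_{\nu\in\mathbf p}\Sigma_\nu\Big).\tag{2}$$

This gives $\rho^2=\Delta\Lambda$. General noise is harder, because one law $K$ must have a continuum of unrelated laws as convolution factors.

### 5.2 Imitating an undelayed policy

To *split* a vector $u$ according to two laws means to sample an independent pair with those laws, conditioned on its sum being $u$. Write $\nu_t=\nu_{y_t,a_t}$.

> **Algorithm 1 (reservoir imitation).**
>
> Set $y_0=s_0$ and $\mathbf p=\emptyset$. Draw $u\sim K$. Play $a_0\sim\pi_E(\cdot\mid y_0)$.
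>
> For $t=1,2,\dots$:
>
> 1. **Repay.** If $t>\Delta$, let $j=t-\Delta-1$ and compute $\xi_j$ from $s_j$ and $s_{j+1}$. Draw $\tilde\xi_j$ given $\xi_j$ from an optimal $W_2$ coupling of $\nu_{s_j,a_j}$ and $\nu_j$. Add $\tilde\xi_j$ to $u$, and remove $\nu_j$ from $\mathbf p$.
> 2. **Borrow.** Add $\nu_{t-1}$ to $\mathbf p$. Split $u=\eta_{t-1}+u'$ according to $\nu_{t-1}$ and $K_{\mathbf p}$. Replace $u$ by $u'$.
> 3. **Act.** Set $y_t=y_{t-1}+f(y_{t-1},a_{t-1})+\eta_{t-1}$. Play $a_t\sim\pi_E(\cdot\mid y_0,a_0,\dots,y_t)$.

Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). For Gaussian noise, given $\bar\Sigma$, a step needs one expert query and a constant number of $n\times n$ matrix operations.

### 5.3 Extension to random delays and sensors

For random delays, we choose a reservoir in which the borrowed noise depends only weakly on $u$. The agent then needs to know $u$ only on a random fraction of the steps.

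A general sensor poses a different problem: the real noise is never revealed, so it cannot be repaid. We instead manufacture surrogate noise, one block at a time. We do not try to preserve the whole conditional law of the discrepancy between real and surrogate noise. We preserve its Fourier transform *near the origin*, which already fixes its second moment. The sensor disturbs the higher frequencies, but the next block of real noise damps them enough to repeat the step.

## 6 Theoretical analysis of the approach

Proofs are in the appendices. We start with the existence of reservoirs and the invariant of the algorithm.

**Lemma 1 (existence).** There is an absolute $c_0>0$ with the following property. For every $0<R\le c_0/(\sigma\Delta^{1/3})$, there is a $\Delta$-reservoir with $\rho^2=\Delta\Lambda+Cn^2/R^2$. Each $K_{\mathbf p}$ has a positive density whose logarithm is $60R$-Lipschitz.

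**Lemma 2 (coupling).** Run Algorithm 1 with a reservoir of radius $\rho$. Allow any initial $y_0$, with the initial $u\sim K$ independent of $y_0$. Then $(y_t,a_t)$ is an undelayed expert trajectory started at $y_0$, and

$$\|s_t-y_t\|_2\le\big(2\rho+\|s_0-y_0\|_2\big)(1+\theta)^t .$$

If $\theta=0$ and initially $s_0=y_0+u$, then $s_t-y_t$ has law $K$ and is independent of $(y_j,a_j)_{j\le t}$.

**Theorem 1 (constant delay).** Let $\rho^2=\Delta\Lambda+Cn^2\sigma^2\Delta^{2/3}$, or $\rho^2=\Delta\Lambda$ if the noise is Gaussian. Every expert has a $\Delta$-delayed exact imitator with

$$\|s_t-y_t\|_2\le2\rho(1+\theta)^t\qquad\text{for all }t.$$

If $\theta=0$ and the true initial law is $\mu*K$ instead of $\mu$, there is an exact imitator with error at most $\rho$ at all times.

Predicting the state of a homogeneous process costs at most $\Delta\sup_a\operatorname{tr}\Sigma(a)$ in mean square. The quantity $\Delta\Lambda$ can be $n$ times larger, for instance when action $i$ adds noise only to coordinate $i$. This extra cost is unavoidable.

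**Theorem 2 (lower bound).** Fix any family of noise laws satisfying Assumption 2, any $\Delta\ge1$ and any $\Lambda'<\Lambda$. There are a homogeneous process with noise laws in this family and an expert such that every $\Delta$-delayed exact imitator satisfies

$$\liminf_{t\to\infty}\|s_t-y_t\|_2^2\ge\Delta\Lambda',$$

whatever the true initial law.

Thus $\Delta\Lambda$ is the optimal leading term for every such family, and it is exact for Gaussian families.

**Theorem 3 (random delays).** Suppose $|\xi|\le\sigma$ almost surely under every noise law. Let $\Delta\ge1$ satisfy $q=\mathbb P(\Delta_t\le\Delta)>0$, with $q$ known. Every expert has an exact imitator with error at most $2\rho(1+\theta)^t$, where

$$\rho^2=\Delta\Lambda+Cn^2\sigma^2\big(\Delta^{2/3}+q^{-2}\big).$$

In particular, the bound at the median delay has the same order as the bound for a constant delay of that length. The mean delay may be infinite.

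**Theorem 4 (arbitrary sensors).** Suppose $L_\nu=0$ and $\Sigma(a)\succeq(\sigma/\chi)^2I$ for every action, for some $\chi\ge1$. Take any sensor of accuracy $\varepsilon$, any expert and any horizon $H$. There is a policy that imitates the expert exactly up to time $H$, with

$$\|s_t-y_t\|_2\le C_{n,\chi}\big(\varepsilon(1+L_fH)+\sigma\big)(1+L_f)^t,\qquad t\le H.$$

If also $L_f=0$, one policy imitates the expert exactly for all time, and

$$\sup_{t\ge0}\|s_t-y_t\|_2\le C_{n,\chi}(\varepsilon+\sigma).$$

In this case the almost sure accuracy can be weakened to

$$\mathbb E\big[|o_t-s_t|^{4n+13}\mid s_{\le t},a_{<t},o_{<t}\big]\le\varepsilon^{4n+13}.$$

The linear dependence on $\varepsilon$ is optimal. Take an uncontrolled walk with steps $\pm\sigma$, and an expert whose action announces its state. Let the sensor refresh its reading whenever the state reaches distance $\varepsilon=M\sigma$ from it, for an integer $M$. By symmetry, the reading is the conditional mean of the state, so $\|s_t-y_t\|_2\ge\|s_t-o_t\|_2$. The stationary law of $(s_t-o_t)/\sigma$ is proportional to $(M-|x|)_+$. Hence the long-run average of $\|s_t-o_t\|_2^2$ is $(\varepsilon^2-\sigma^2)/6$.

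The real and virtual trajectories use the same actions, so tracking bounds give return bounds.

**Corollary 1 (returns).** Let $r$ be $L_r$-Lipschitz in the state, and let the expert's discounted rewards be absolutely summable in expectation.

(a) If $\gamma(1+\theta)<1$, the imitators of Theorems 1 and 3 satisfy

$$|J(\pi_E)-J(\tilde\pi)|\le\frac{2L_r\rho}{1-\gamma(1+\theta)}.$$

In the homogeneous case of Theorem 4, the bound is $C_{n,\chi}L_r(\varepsilon+\sigma)/(1-\gamma)$.

(b) Suppose $r$ is bounded, $0<\theta\le1/\Delta$, and $\pi_E$ is stationary Markov with an $L_V$-Lipschitz value function. With $\rho$ as in Theorem 1, some $\Delta$-delayed policy satisfies

$$J(\pi_E)-J(\tilde\pi)\le\frac{30\,(L_r+\theta L_V)\,\rho}{1-\gamma}.$$

Part (b) has the form of the DIDA bound, with $L_r+\theta L_V$ in place of $L_QL_\pi$. No Lipschitz constant of the policy remains. This is consistent with the lower bound of Liotet et al. (2022), whose example has $L_r=L_QL_\pi$.

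## 7 An example

Let $s_0=1$. The action *hold* leaves the state unchanged, and the action *shake* adds a fair sign $\pm1$. The reward is $-|s|+\frac12\mathbf 1_{\mathrm{shake}}$. The expert holds at $0$ and shakes elsewhere.

Let $\pi_b$ be the policy that DIDA aims to learn. It samples a state by running the pending actions from the last observed state, and plays the expert's action there.

**Proposition 1.** Suppose $H=1/(1-\gamma)$ is an integer with $3\le H\le2^{\Delta-1}$. The expert is the unique optimal stationary policy on $\mathbb Z$, and

$$(1-\gamma)\big(J(\pi_E)-J(\pi_b)\big)\ge\frac{\sqrt H}{56}-\frac32 .$$

For Algorithm 1 with a suitable reservoir, the same loss is at most $2\sqrt\Delta$.

At $H=2^{\Delta-1}$, the gap between the two methods is exponential in the delay.

## 8 Conclusion

For homogeneous processes, any expert can be imitated exactly, with bounded tracking error, under a constant delay. The same holds under i.i.d. delays when the noise is bounded, and through any accurate sensor when the noise is nondegenerate.

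The results have limits. They need the dynamics, and Theorem 4 also needs the law of the sensor. We claim computational efficiency only for Gaussian noise with constant delay. State-dependent increments bring in the factor $(1+\theta)^t$. We do not know whether Theorem 4 holds for degenerate noise.

## A General Results

Throughout the appendices, $m=n+3$.

### A.1 A slowly varying band-limited density

**Lemma 3.** For every $R>0$ there is a positive even probability density $k$ on $\mathbb R^n$ with $\int|x|^2k\le Cn^2/R^2$. It extends to an entire function satisfying

$$|k(x+v+iy)|\le k(x)\,\Omega(v)\,e^{R|y|},\qquad \Omega(v)=(1+R|v|/m)^{2m},\tag{3}$$

for all $x,v,y\in\mathbb R^n$. Its Fourier transform is supported in $\{|\omega|\le R\}$.

*Proof.* For $z\in\mathbb C^n$, put $w=\sum_jz_j^2$ and

$$\phi(z)=\frac{\cosh1-\cos\sqrt w}{1+w}.$$

The numerator vanishes at $w=-1$, so $\phi$ is entire. For real $x$, we have $\phi(x)\ge1/(2+2|x|^2)$.

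For $z=x+iy$,

$$2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w\le2|y|^2,\qquad 1+|x|^2\le(1+|w|)(1+|y|^2).$$

Therefore $|\phi(z)|\le Ce^{|y|}/(1+|w|)\le Ce^{2|y|}/(1+|x|^2)$. Since $1+|x|^2\le(1+|x+v|^2)(1+|v|)^2$, we get

$$|\phi(x+v+iy)|\le C\phi(x)(1+|v|)^2e^{2|y|}.$$

We now remove the leading constant. If $|v+iy|\le1$, Schwarz's lemma on complex lines gives $|\phi(x+v+iy)/\phi(x)-1|\le C|v+iy|$. Otherwise $|v|\ge1/2$ or $|y|\ge1/2$, and the constant can be absorbed in the corresponding factor. So, for an absolute $c$,

$$|\phi(x+v+iy)|\le\phi(x)(1+c|v|)^2e^{c|y|}.$$

Let $k(x)$ be proportional to $\phi(Rx/(cm))^m$. This gives (3), and the Paley–Wiener theorem gives the support.

The radial density of $\phi^m$ is proportional to

$$h(\tau)=(\cosh1-\cos\tau)^m\,\tau^{-4}\Big(\frac{\tau}{1+\tau^2}\Big)^m.$$

The first factor is periodic, and the last decreases on $[1,\infty)$. Thus, for $\tau\in[1,1+2\pi]$,

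$$\sum_{j\ge0}(\tau+2\pi j)^2h(\tau+2\pi j)\le h(\tau)\,\tau^4\sum_{j\ge0}(\tau+2\pi j)^{-2}\le Ch(\tau).$$

Hence $\int\tau^2h\le C\int h$. Rescaling gives the second moment. ∎

We will use that $\Omega(v+v')\le\Omega(v)\Omega(v')$ and $\Omega(v)\le e^{2R|v|}$.

Let $\nu^G$ be the centered Gaussian with the covariance of $\nu$. If $R\sigma\le1$, then under any noise law $\nu$ and under $\nu^G$,

$$\mathbb E\,|\xi|^j\Omega(\xi)\le C\sigma^j,\qquad j=0,1,2,3.\tag{4}$$

For $\nu$, this follows from the Hölder and Minkowski inequalities, since $2m+3=2n+9$. For $\nu^G$, it follows from $\mathbb E\exp(|\xi|^2/4\sigma^2)\le\sqrt2$.

### A.2 Proof of Lemma 1

Take $k$ from Lemma 3. Consider the Banach space of entire functions that are real on $\mathbb R^n$ and have finite norm

$$\|F\|=\sup_{x,y\in\mathbb R^n}\frac{|F(x+iy)|}{k(x)e^{R|y|}}.$$

By (3), $\|k\|=1$, and translation by a real vector $v$ has norm at most $\Omega(v)$. Cauchy's formula on a circle of radius $1/R$ shows that differentiation along a real unit vector has norm at most $e^{\sqrt5}R\le10R$.

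Let $T_\nu F=F*\nu$. These operators are bounded by (4). They commute and preserve integrals over $\mathbb R^n$. The laws $\nu$ and $\nu^G$ are centered and have equal covariances, so Taylor's formula and (4) give

$$\|T_\nu-I\|\le C(R\sigma)^2,\qquad\|T_{\nu^G}-T_\nu\|\le C(R\sigma)^3.$$

For small enough $c_0$, the operator $T_\nu$ is therefore invertible, and $U_\nu=T_{\nu^G}T_\nu^{-1}$ satisfies $\|U_\nu-I\|\le1/(2\Delta)$.

Set $k_{\mathbf p}=\big(\prod_{\nu\in\mathbf p}U_\nu\big)k$. Then

$$\|k_{\mathbf p}-k\|\le e^{1/2}-1<2/3.$$

So $k_{\mathbf p}\ge k/3$ on $\mathbb R^n$, and $k_{\mathbf p}$ is a probability density. Also $|\nabla k_{\mathbf p}|\le20Rk\le60Rk_{\mathbf p}$.

Define

$$K_{\mathbf p}=\mathcal N\Big(0,\ \Delta\bar\Sigma-\sum_{\nu\in\mathbf p}\Sigma_\nu\Big)*k_{\mathbf p}.$$

Since $k_{\mathbf p}*\nu=k_{\mathbf p\setminus\nu}*\nu^G$, identity (1) holds. Convolution preserves the Lipschitz bound on the logarithm. The second moment of $K$ is $\Delta\Lambda+\int|x|^2k$. The Neumann series for $T_\nu^{-1}$ shows that the construction is measurable in the noise laws. ∎

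### A.3 Splitting through a sensor

For $\ell\ge1$, let $k$ be the density of Lemma 3 with $R=1/\ell$. Let $\mathcal P$ be the set of probability laws whose Fourier transform equals $\hat k$ on the unit ball. Every law in $\mathcal P$ has the same second moment as $k$, because the characteristic functions agree near zero.

**Lemma 4.** There are $\ell\ge1$ and $\delta_0\in(0,1]$, depending only on $n$ and $\chi$, with the following property. Let $\varepsilon,\sigma\le\delta_0$ and $D=\lfloor\ell^2/\sigma^2\rfloor$. Suppose that:

- $S\sim\nu$ is a sum of $D$ independent centered vectors, each with $L^{2n+9}$ norm at most $\sigma$ and covariance at least $(\sigma/\chi)^2I$;
- $g=g^0+S$, where $g^0$ is independent of $S$ and has a law $\beta\in\mathcal P$;
- $z$ satisfies $\mathbb E[|z-g|^{4m+1}\mid g]\le\varepsilon^{4m+1}$.

Then one can generate $\eta$ from $z$ and fresh randomness so that $\eta\sim\nu$ and the conditional law of $g-\eta$ given $\eta$ belongs to $\mathcal P$.

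*Proof.* In this proof, $C$ depends only on $n$. In particular, it does not depend on $\ell$.

Write $\beta_1=\beta*\nu$ for the law of $g$, and set $k_1=k*\nu$. Fix a real even Schwartz function $\varphi$ with $\hat\varphi=1$ on $\{|\omega|\le1\}$ and $\hat\varphi=0$ on $\{|\omega|\ge2\}$. Convolution with $\varphi$ fixes $k$, its translates and $k_1$.

Call a positive function $w$ *tempered* if $w(x+v)\le w(x)(1+|v|)^{2m}$ for all $x,v$. By (3), the translates of $k$ and the function $k_1$ are tempered.

Let $U$ be a sum of some of the summands of $S$, with any of them replaced by their Gaussian counterparts. The Marcinkiewicz–Zygmund inequality gives $\|U\|_{2m}\le C\sigma\sqrt D\le C\ell$. Hence

$$\mathbb E\,\Omega(U)\le C,\qquad k/C\le k_1\le Ck.\tag{5}$$

The lower bound uses $k(x-v)\ge k(x)/\Omega(v)$ and Jensen's inequality.

*Step 1: local mass.* Choose a nonnegative Schwartz function $\varphi_+$ that is at least $1$ on the unit ball and has spectrum in the unit ball. For example, take a multiple of the squared Fourier transform of an even nonnegative bump supported in $\{|\omega|\le1/2\}$.

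Then $\varphi_+*\beta=\varphi_+*k\le Ck$. So $\beta$ gives mass at most $Ck(x)$ to the unit ball around $x$. Put $d=2m+n+1$. Covering $\mathbb R^n$ by unit balls gives

$$\int(1+|v-x|)^{-d}\,(\beta+k)(dv)\le Ck(x).\tag{6}$$

By convolution and (5), the same bound holds with $\beta_1$ in place of $\beta$.

*Step 2: fresh noise smooths $\beta$.* Suppose $|\nabla^jF(v)|\le(1+|v-x|)^{-d}$ for $0\le j\le3$. We claim that

$$\Big|\int F\,d(\beta_1-k_1)\Big|\le C\big(\ell^2\sigma+\alpha(\ell/\chi)\big)k(x),\tag{7}$$

where the function $\alpha$ depends only on $n$ and tends to $0$ at infinity.

The integral equals $\int\mathbb EF(v+S)\,(\beta-k)(dv)$. Replace the summands of $S$ by Gaussians one at a time, as in Lindeberg's method. Let $U$ be the sum of the other summands. By Taylor's formula and (6), one replacement changes the integral by at most

$$Ck(x)\;\mathbb E\Omega(U)\;\mathbb E\big[|\xi|^3\Omega(\xi)+|\xi^G|^3\Omega(\xi^G)\big]\le C\sigma^3k(x).$$

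The last inequality uses (4) and (5). The total change is at most $C\ell^2\sigma k(x)$.

The resulting Gaussian has covariance $Q\succeq\lambda^2I$, where $\lambda^2=\ell^2/(2\chi^2)$, and $\operatorname{tr}Q\le\ell^2$. Since $\hat\beta-\hat k$ vanishes on the unit ball,

$$\mathcal N(0,\lambda^2I)*(\beta-k)=\Gamma_\lambda*(\beta-k),\qquad\hat\Gamma_\lambda(\omega)=\big(1-\hat\varphi(2\omega)\big)e^{-\lambda^2|\omega|^2/2}.$$

The function $\hat\Gamma_\lambda$ vanishes for $|\omega|\le1/2$. So $\Gamma_\lambda\to0$ in Schwartz space as $\lambda\to\infty$, and

$$|\Gamma_\lambda(v)|\le\alpha(\ell/\chi)(1+|v|)^{-d}.$$

By (6), $|\Gamma_\lambda*(\beta-k)|\le C\alpha k$. Convolving further with $\mathcal N(0,Q-\lambda^2I)$ changes only the constant, by (3) and the trace bound. Integrating against $|F|$ proves (7).

*Step 3: a small operator.* Work in the Banach space of continuous functions $u$ with $\sup|u|/k<\infty$. Let $w$ be $k_1$ or a translate of $k$. Then $\|u\|_w=\sup|u|/w$ is an equivalent norm. Define the linear maps

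$$h_u=\frac{\varphi*u}{k_1},\qquad(Bu)(x)=\mathbb E\big[h_u(z)\varphi(x-g)\big]-(\varphi*\varphi*u)(x).$$

Suppose $\|u\|_w\le1$. Temperedness gives $|\nabla^j(\varphi*u)|\le Cw$ for $j\le3$. Since $k_1=\varphi*k_1$, it also gives $|\nabla^jk_1|\le Ck_1$. Hence $|\nabla^jh_u|\le Cw/k$.

Decompose

$$(Bu)(x)=\mathbb E\big[(h_u(z)-h_u(g))\varphi(x-g)\big]+\int h_u(v)\varphi(x-v)\,(\beta_1-k_1)(dv).$$

For the first term, we have

$$|h_u(z)-h_u(g)|\le C|z-g|(1+|z-g|)^{4m}\,w(g)/k(g).$$

The conditional expectation given $g$ is at most $C\varepsilon w(g)/k(g)$. By the rapid decay of $\varphi$ and (6) for $\beta_1$, the first term is at most $C\varepsilon w(x)$ in absolute value.

In the second term, the integrand and its first three derivatives are bounded by $C\frac{w(x)}{k(x)}(1+|v-x|)^{-d}$. So (7) applies. Altogether,

$$\|Bu\|_w\le\delta\|u\|_w,\qquad\delta=C\big(\varepsilon+\ell^2\sigma+\alpha(\ell/\chi)\big),\tag{8}$$

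with the same $\delta$ for all these weights $w$. Choosing first $\ell$ large and then $\delta_0$ small makes $\delta$ as small as we need. In particular, $I+B$ is invertible.

*Step 4: the sampling rule.* Since $h_{k_1}=1$, we have

$$\psi:=Bk_1=\varphi*\beta_1-k_1.$$

Thus $\hat\psi=0$ on the unit ball, and $|\psi|\le\delta k_1$.

Let $A=\{|\eta|\le2\ell\}$. Chebyshev's inequality gives $\nu(A)\ge3/4$. Put $k^\eta=k(\cdot-\eta)$ and

$$u_\eta=(I+B)^{-1}\Big(k^\eta+\frac{\mathbf 1_A(\eta)}{\nu(A)}\psi\Big).$$

For $\eta\in A$, (3) and (5) give $k_1\le Ck^\eta$. Applying (8) with $w=k^\eta$ yields $|u_\eta-k^\eta|\le C\delta k^\eta$ for every $\eta\in\mathbb R^n$. Consequently

$$\varphi*u_\eta\ge(1-C\delta)k^\eta\ge0.$$

By (5), $u_\eta$ is integrable in norm with respect to $\nu$. By linearity,

$$\int u_\eta\,\nu(d\eta)=(I+B)^{-1}(k_1+Bk_1)=k_1.$$

So $h_{u_\eta}(z)\,\nu(d\eta)$ is a probability measure for every $z$. Draw $\eta$ from it.

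The joint law of $(\eta,g)$ is $\nu(d\eta)\beta^\eta(dg)$, where $\beta^\eta(\cdot)=\mathbb E[h_{u_\eta}(z)\mathbf 1_{g\in\cdot}]$. This is a finite measure, because $h_{u_\eta}$ is bounded. By the definitions of $B$ and $u_\eta$,

$$\varphi*\beta^\eta=k^\eta+\frac{\mathbf 1_A(\eta)}{\nu(A)}\psi+\big(\varphi*\varphi*u_\eta-u_\eta\big).$$

The last two terms have zero Fourier transform on the unit ball. Thus $\widehat{\beta^\eta}=\widehat{k^\eta}$ there. At $\omega=0$, this says that $\beta^\eta$ has mass one. Hence $\eta\sim\nu$, and $\beta^\eta$ is the conditional law of $g$. Translating by $-\eta$ gives a law in $\mathcal P$. ∎

The sampling rule is given by a Neumann series, so it is measurable in $\nu$ and in the joint law of $(g,z)$.

## B Bounding the Tracking Error

### B.1 Proofs of Lemma 2 and Theorem 1

The seed used to draw $\tilde\xi_t$ is used nowhere else, so we may regard $\tilde\xi_t$ as drawn together with $\xi_t$. Given the entire past up to $a_t$, its law is $\nu_t$.

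Let $\mathcal H_t=\sigma(y_j,a_j:j\le t)$. Let $u_t$ and $\mathbf p_t$ be the values of $u$ and $\mathbf p$ after time $t$. We prove the following invariant.

> Given $\mathcal H_t$, the vector $u_t$ and the pending terms $\tilde\xi_j$, for $\max(0,t-\Delta)\le j<t$, are independent. Their laws are $K_{\mathbf p_t}$ and $\nu_j$.

It holds at $t=0$. Assume it at time $t$, and condition on $\mathcal H_t$.

- The law $\nu_t$ is $\mathcal H_t$-measurable, so $\tilde\xi_t$ joins the independent family.
- If a repayment occurs, (1) shows that the new $u$ has the law indexed by the shortened list. It is independent of the remaining terms.
- By (1) again, $u$ now has law $\nu_t*K_{\mathbf p_{t+1}}$. Splitting gives independent $\eta_t\sim\nu_t$ and $u_{t+1}\sim K_{\mathbf p_{t+1}}$. The pair is independent of the pending terms.

The state $y_{t+1}$ reveals only $\eta_t$, and $a_{t+1}$ is drawn with fresh randomness. So the invariant holds at time $t+1$. We have also shown that $\eta_t\sim\nu_{y_t,a_t}$ given $\mathcal H_t$. Hence $(y_t,a_t)$ is an expert trajectory.

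Now set

$$g_t=u_0+\sum_{j<t}(\tilde\xi_j-\eta_j).$$

This is $u_t$ plus the pending terms. By the invariant and (1), it has law $K$ and is independent of $\mathcal H_t$.

The remainder $e_t=s_t-y_t-g_t$ satisfies

$$e_{t+1}=e_t+f(s_t,a_t)-f(y_t,a_t)+(\xi_t-\tilde\xi_t).$$

Given the past, the last term is centered and has second moment at most $L_\nu^2|s_t-y_t|^2$.

Put $W_t=(2\rho+\|s_0-y_0\|_2)(1+\theta)^t$ and $E_t=W_t-\rho$, so that $E_t\ge W_t/2$. We have $\|e_0\|_2\le E_0$. If $\|e_t\|_2\le E_t$, then $\|s_t-y_t\|_2\le W_t$, and

$$\|e_{t+1}\|_2^2\le(E_t+L_fW_t)^2+L_\nu^2W_t^2\le(E_t+\theta W_t)^2=E_{t+1}^2.$$

This proves the bound. If $\theta=0$ and $e_0=0$, then $e_t=0$ for all $t$. Lemma 2 follows.

For Theorem 1, use (2) for Gaussian noise, and otherwise Lemma 1 with $R=c_0/(\sigma\Delta^{1/3})$. If $s_0\sim\mu*K$, initialize by splitting $s_0=y_0+u_0$ according to $\mu$ and $K$. ∎

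### B.2 Proof of Theorem 3

Use Lemma 1 with $R=\sigma^{-1}\min(c_0\Delta^{-1/3},q/120)$. In the borrowing step, the law of $\eta$ given $u$ has the following density with respect to the noise law $\nu$:

$$\frac{K_{\mathbf p}(u-\eta)}{\int K_{\mathbf p}(u-\eta')\,\nu(d\eta')}\ge e^{-120R\sigma}\ge1-q.$$

So this law equals $(1-q)\nu+qP(\cdot\mid u)$ for a Markov kernel $P$.

After time $0$, the real states enter Algorithm 1 only through $u$. If $\Delta_t\le\Delta$, the agent performs all postponed repayments, recovers $u$ and samples from $P(\cdot\mid u)$. Otherwise it samples from $\nu$.

Since $\Delta_t$ is independent of everything drawn before, the process $(s_t,y_t,a_t)$ has the same law as in Algorithm 1. Lemma 2 applies. ∎

### B.3 Proof of Theorem 4

Set $\varepsilon'=\varepsilon(1+L_fH)$, or $\varepsilon'=\varepsilon$ if $L_f=0$. Rescale space so that $\varepsilon'+\sigma=\delta_0$. This does not change $L_f$ or $\chi$. Take $\ell$, $D$, $k$ and $\mathcal P$ from Lemma 4.

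The agent can estimate the accumulated noise $\Xi_t=\sum_{j<t}\xi_j$ by

$$\hat\Xi_t=o_t-s_0-\sum_{j<t}f(o_j,a_j).$$

For $t\le H$, the error is at most $\varepsilon'$. If $L_f=0$, the error is exactly $o_t-s_t$, for all $t$.

The agent runs the $D$-delayed policy of Theorem 1, which we call the inner policy. It plays that policy's actions and feeds it the surrogate states

$$\tilde s_0=s_0,\qquad\tilde s_{t+1}=\tilde s_t+f(\tilde s_t,a_t)+\zeta_t.$$

We construct the $\zeta_t$ in blocks of length $D$.

Draw a private $v\sim k$. Let $\mathcal G_i$ be generated by $s_0$, all seeds of the inner policy, and $(\zeta_j)_{j<iD}$. Because the inner policy has delay $D$, all actions before time $(i+1)D$ are $\mathcal G_i$-measurable. We maintain the following invariant.

> Given $\mathcal G_i$, the law of $g_i=v+\Xi_{iD}-\sum_{j<iD}\zeta_j$ belongs to $\mathcal P$.

It holds for $i=0$. Given $\mathcal G_i$, the real noise terms of block $i$ are independent, have laws $\nu_{a_t}$, and are independent of $g_i$. Call their sum $S$. At time $(i+1)D$, the agent knows

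$$z=v+\hat\Xi_{(i+1)D}-\sum_{j<iD}\zeta_j.$$

This differs from $g=g_i+S$ by $\hat\Xi_{(i+1)D}-\Xi_{(i+1)D}$. Under either accuracy assumption, the hypotheses of Lemma 4 hold conditionally on $\mathcal G_i$, with accuracy $\varepsilon'$. Here we use $4m+1=4n+13$.

The conditional law of $(g,z)$ is determined by the dynamics, the sensor and the rules already defined. So the agent can apply the sampling rule of Lemma 4 and obtain $\eta$. It then draws the block's $\zeta_t$ from $\bigotimes_t\nu_{a_t}$, conditioned on their sum being $\eta$.

Since $\eta$ has the law of $S$, these $\zeta_t$ are independent with laws $\nu_{a_t}$ given $\mathcal G_i$. Given $\mathcal G_i$ and $\eta$, they are independent of $g$. Since $g_{i+1}=g-\eta$, the invariant is preserved. If $H$ cuts the last block short, draw its $\zeta_t$ independently from $\nu_{a_t}$.

Thus the surrogate states, the actions and the inner seeds have the same joint law as a real run of the inner policy. By Theorem 1, the inner virtual trajectory $(y_t,a_t)$ has the expert's law. Since $D\sigma^2\le\ell^2$, we also have

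$$\|\tilde s_t-y_t\|_2\le C_n\ell(1+L_f)^t.$$

For $iD\le t<(i+1)D$, the invariant gives

$$\Big\|\Xi_t-\sum_{j<t}\zeta_j\Big\|_2\le\|g_i\|_2+\|v\|_2+2\sigma\sqrt D\le C_n\ell.$$

Hence $\|s_t-\tilde s_t\|_2\le C_n\ell+L_f\sum_{j<t}\|s_j-\tilde s_j\|_2$. By induction, $\|s_t-\tilde s_t\|_2\le C_n\ell(1+L_f)^t$. Add the two bounds and undo the rescaling. ∎

### B.4 Lower bounding the tracking error: proof of Theorem 2

By compactness, there are finitely many laws $\nu_1,\dots,\nu_N$ in the family such that every matrix dominating their covariances $\Sigma_1,\dots,\Sigma_N$ has trace greater than $\Lambda'$.

Let the actions be pairs $(b,z)\in\{1,\dots,N\}\times\mathbb R^n$, with

$$s_{t+1}=s_t+z_t+\xi_t,\qquad\xi_t\sim\nu_{b_t}.$$

The expert starts at $0$ and always takes $z_t$ to be minus its state. It cycles through $b=1,\dots,N$, keeping each value for a phase of $\Delta$ steps.

For an exact imitator, $y_t=-z_t$. The variables $\eta_t:=y_{t+1}$ are independent, with laws $\nu_{b_t}$. The error $g_t=s_t-y_t$ satisfies

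$$g_{t+1}=g_t-\eta_t+\xi_t.$$

We may assume that $\liminf_t\|g_t\|_2<\infty$. Then every $g_t$ is square integrable.

Let $\mathcal H_t=\sigma(y_0,\dots,y_t)$ and $M_t=\mathbb E[g_t\mid\mathcal H_t]$. Because $\Delta\ge1$, the noise $\xi_t$ is independent of $(g_t,\mathcal H_{t+1})$. So

$$M_{t+1}=\mathbb E[g_t-\eta_t\mid\mathcal H_{t+1}],$$

and $(M_t)$ is a martingale. The norm $\|M_t\|_2$ is nondecreasing and at most $\|g_t\|_2$, so it is bounded. Therefore $\|M_{t+1}-M_t\|_2\to0$.

Let $Q_t=\mathbb E[g_tg_t^\top]$. Expand both $Q_t$ and $Q_{t+1}$ around $g_t-\eta_t$. The covariances of $\eta_t$ and $\xi_t$ cancel, leaving

$$Q_t-Q_{t+1}=\mathbb E\big[M_{t+1}\eta_t^\top+\eta_tM_{t+1}^\top\big].$$

Since $\mathbb E[M_t\eta_t^\top]=0$, the right side tends to zero.

Suppose $t-\Delta,\dots,t-1$ is a phase with value $b$. The actions up to time $t$ depend only on $s_{\le t-\Delta}$ and on private randomness. Hence $g_t$ is $\sum_{j=t-\Delta}^{t-1}\xi_j$ plus an independent vector, and $Q_t\succeq\Delta\Sigma_b$.

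Such a time occurs for each $b$ in every window of length $N\Delta$. Since $Q_{t+1}-Q_t\to0$, every limit point of $(Q_t)$ dominates all the $\Delta\Sigma_b$. So its trace is at least $\Delta\Lambda'$. ∎

## C Bounding the Return

### C.1 Proof of Corollary 1

For an exact imitator,

$$|J(\pi_E)-J(\tilde\pi)|\le L_r\sum_t\gamma^t\|s_t-y_t\|_2.$$

This gives (a).

For (b), restart Algorithm 1 every $N=\lceil1/\theta\rceil$ steps. At a restart, draw a fresh $u$ and discard the pending repayments. Set the virtual state to the noise-free rollout $\hat s_t$ from the last observed state.

The error $d_j$ of this rollout satisfies $\|d_{j+1}\|_2^2\le(1+L_f)^2\|d_j\|_2^2+\Lambda$. The rollout has at most $\Delta$ steps and $L_f\Delta\le1$. So

$$\|s_t-\hat s_t\|_2\le e\sqrt{\Delta\Lambda}\le e\rho.$$

We have $(1+\theta)^N\le2e$. By Lemma 2, the tracking error is at most $2e(2+e)\rho\le26\rho$ throughout each period, including at its final virtual state $y^-$. Each restart therefore moves the virtual state by at most $29\rho$ in $L^2$.

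Let $V$ be the expert's value function. Its Bellman equation, applied within each period, gives

$$\mathbb E\sum_t\gamma^tr(y_t,a_t)=J(\pi_E)+\sum_{i\ge1}\gamma^{iN}\,\mathbb E\big[V(y_{iN})-V(y^-_{iN})\big].$$

Also $\sum_{i\ge1}\gamma^{iN}\le1/(N(1-\gamma))\le\theta/(1-\gamma)$. So the total loss is at most $(26L_r+29\theta L_V)\rho/(1-\gamma)$. ∎

### C.2 Proof of Proposition 1

*Optimality of the expert.* Under any policy started in $\mathbb Z$,

$$\mathbb E|s_t|=|s_0|+\sum_{j<t}\mathbb P(s_j=0,\ a_j=\mathrm{shake}).\tag{9}$$

So the problem is equivalent to earning $1/2$ for every shake and paying $\gamma/(1-\gamma)$ for every shake at $0$. Let $W\ge0$ be the optimal value of this problem.

Shaking at $0$ yields at most $(1/2-\gamma)/(1-\gamma)<0$. At $s\ne0$ we have $W(s)\ge1/2$, so holding yields $\gamma W(s)<W(s)$. This identifies the unique optimal stationary policy. By (9), $(1-\gamma)J(\pi_E)\ge-1$.

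*Loss of DIDA.* The policy $\pi_b$ shakes at time $0$. While the pending actions include a shake, the belief gives mass at most $1/2$ to $0$, so $\pi_b$ holds with probability at most $1/2$.

The pending actions first contain no shake after a shake is followed by $\Delta$ holds. By time $t$, this has probability at most $t2^{-\Delta}$. So at every time before $H$, the policy shakes with probability at least $1/4$. Hence $\mathbb Es_H^2\ge(H+1)/4$.

From $\mathbb Es_t^2\le t+1$ and $\mathbb Es_{t+1}^4\le\mathbb Es_t^4+6\mathbb Es_t^2+1$, we get $\mathbb Es_H^4\le3(H+1)^2$. Hölder's inequality then gives

$$\mathbb E|s_H|\ge\frac{(\mathbb Es_H^2)^{3/2}}{(\mathbb Es_H^4)^{1/2}}\ge\frac{\sqrt H}{14}.$$

By (9), $\mathbb E|s_t|$ is nondecreasing. Since $\gamma^H\ge1/4$, we obtain $(1-\gamma)J(\pi_b)\le1/2-\sqrt H/56$.

*Loss of Algorithm 1.* If $\mathbf p$ contains $j$ copies of the shake noise, let $K_{\mathbf p}$ be the law of a sum of $\Delta-j$ fair signs. This is a reservoir of radius $\sqrt\Delta$. Lemma 2 with $\theta=0$ bounds the loss per step by $2\sqrt\Delta$. ∎
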